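# Sharp efficiency guarantees for update estimation in two-phase studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Update estimators improve a complete-case analysis of a two-phase study by subtracting a mean-zero term built from the Phase I data. Zhou and Wong (2025) constructed the best estimator of this kind and found that it can be less efficient than semiparametric maximum likelihood. We determine how large the loss can be and how quickly it can be removed. The complete-case estimator and the optimal update are the first two members of a sequence in which each new member requires one more conditional expectation. With sampling fraction $\pi$, the $k$th member has efficiency at least $\tanh^2(k\operatorname{artanh}\sqrt\pi)$ for every outcome model and covariate distribution, and this constant is sharp for every $k$ and $\pi$. The bound extends to outcome-dependent sampling through an effective sampling fraction. Under random subsampling with discrete cheap covariates, the third member is a weighted average of three estimators that the optimal update already computes. At $\pi=0.4$, it raises the guaranteed efficiency from 81.6% to 95.5%. We also obtain the sharp constant when each method may choose its own design under a common budget.

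## 1 Introduction

In a two-phase study, an outcome and some cheap covariates are recorded for a whole cohort, while an expensive covariate is measured only for a subsample. The analyst must decide how to use the subjects outside the subsample.

One approach is semiparametric maximum likelihood (Breslow et al., 2003; Zeng and Lin, 2014; Tao et al., 2017). It attains the information bound of Robins et al. (1994), but its validity depends on estimating the distribution of the expensive covariate well. Another is the update approach of Chen and Chen (2000). A working model is fitted to both the subsample and the cohort, and the difference between the fits is used to correct the complete-case estimator. Zhou and Wong (2025) identified the best working model and showed how to estimate it. Their estimator is asymptotically equivalent to the optimally augmented inverse-probability weighted (AIPW) estimator based on the full-data score.

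Optimality among updates does not imply efficiency. In the simulations of Zhou and Wong (2025), the variance of the optimal update exceeds that of the Zeng–Lin estimator by 3% to 33%. Related gaps have been computed for particular models and designs (Nan et al., 2004), and Lumley (2017) showed that the gap governs the bias of efficient estimators under local misspecification. We are not aware of a sharp bound that holds across models and covariate distributions.

The construction of Zhou and Wong (2025) raises a further question. Their two working estimators, unlike those in the usual update, are consistent for the parameter of interest itself. The algorithm thus produces three estimators of one parameter, and hence two mean-zero contrasts, but it uses only one contrast. How much can the optimal update lose, and how much of the loss does the unused contrast recover?

In this paper, we answer both questions with sharp constants. With sampling fraction $\pi$, the worst-case efficiencies of the complete-case estimator, the optimal update, and the update with both contrasts are
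$$
\pi,\qquad \frac{4\pi}{(1+\pi)^2},\qquad \frac{\pi(3+\pi)^2}{(1+3\pi)^2}.
$$
These are the cases $k=1,2,3$ of one formula, which we establish for updates of every order $k$. For parametric outcome models, we construct these updates and show that they remain valid under a misspecified covariate distribution. Finally, we give an explicit rule that converts any design into one of no greater cost under which the optimal update has a sharp efficiency guarantee.

Several of our tools are classical. The operator describing the information bound, and its inversion by successive approximation, are due to Robins et al. (1994). The constant for $k=2$ is that of the Kantorovich inequality, familiar from the efficiency of least squares (Bloomfield and Watson, 1975). The Chebyshev argument comes from the analysis of conjugate gradients (Greenbaum, 1979), a method that Qu and Lindsay (2003) used to build estimating equations for correlated data. Moment conditions that integrate a working score over the outcome model appear in Chatterjee et al. (2016) and Che et al. (2023).

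## 2 Methods

### 2.1 Preliminaries

Let $Y$ be the outcome, $X$ the expensive covariates, $Z$ the cheap and auxiliary covariates, and $R$ the indicator of selection into Phase II. We observe $n$ independent copies of $O=(Y,Z,R,RX)$. The probability $\pi=\Pr(R=1\mid Y,X,Z)$ is a known function of $(Y,Z)$. When it is constant, $X$ is missing completely at random (MCAR).

The model for $(Y,X,Z)$ has a parameter of interest $\theta\in\mathbb R^d$ and arbitrary nuisance parameters. These include the conditional distribution $F$ of $X$ given $Z$. Unless stated otherwise, the law of $(X,Z)$ is unrestricted. A subscript 0 denotes a true value.

Let $\mathcal N$ be the space of mean-zero, square-integrable functions of $(Y,X,Z)$ that are orthogonal to all nuisance scores, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. The full-data efficient score $S$ is the projection of the score for $\theta$, and $\mathcal I=\mathrm E(SS^{\mathrm T})$. Let $\Sigma_{\rm eff}$ be the semiparametric variance bound for the observed data. We write
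$$
Pu=\mathrm E(u\mid Y,Z),\qquad Qu=\mathrm E(u\mid X,Z),\qquad w=(1-\pi)/\pi .
$$

**Condition 1.** The model is differentiable in quadratic mean, $\mathcal I$ is nonsingular, and the original estimator $\widehat\theta_S$ has influence function $\mathcal I^{-1}RS/\pi$.

**Condition 2.** There is a constant $\pi_{\min}>0$ such that $\pi\ge\pi_{\min}$.

Condition 1 describes the usual weighted estimators in the normal linear, logistic, and Cox models. The optimal update subtracts from $\widehat\theta_S$ its regression on a statistic with influence function $(R/\pi-1)PS$ (Zhou and Wong, 2025, Theorem 1).

### 2.2 Higher-Order Update

Starting from $\psi_1=S$, define for $j\ge1$
$$
\phi_j=P\psi_j,\qquad \psi_{j+1}=\Pi\{w(\psi_j-\phi_j)\},\tag{1}
$$
and set
$$
G_{2j-1}=\frac R\pi\,\psi_j,\qquad G_{2j}=\Big(\frac R\pi-1\Big)\phi_j,\qquad H_l=G_l-\mathrm E(G_lS^{\mathrm T})\,\mathcal I^{-1}G_1 .
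$$
Each $G_l$ has mean zero. The correction in $H_l$ accounts for evaluating $G_l$ at $\widehat\theta_S$.

The *update of order $k$* is the joint update of $\widehat\theta_S$ by statistics with influence functions $H_2,\ldots,H_k$. Its asymptotic variance $\Sigma_k$ is the variance of the residual from the linear regression of $\mathcal I^{-1}G_1$ on $H_2,\ldots,H_k$. Thus $\Sigma_1$ belongs to the original estimator and $\Sigma_2$ to the optimal update. Estimators of higher order are constructed in Sections 2.3 and 2.4.

Define the *effective sampling fraction*
$$
\delta=\inf_{u\in\mathcal N,\;u\ne0}\frac{\mathrm E(u^2)}{\mathrm E(u^2/\pi)} .
$$
We always have $\delta\ge\pi_{\min}$, and $\delta=\pi$ under MCAR. Let
$$
e_k(\delta)=\tanh^2\big(k\operatorname{artanh}\sqrt\delta\,\big),\qquad e_k(1)=1,
$$
which increases in both $k$ and $\delta$. Write $A\preceq B$ if $B-A$ is positive semidefinite.

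**Theorem 1.** *Under Conditions 1 and 2, for every $k\ge1$,*
$$
e_k(\delta)\,\Sigma_k\preceq\Sigma_{\rm eff}\preceq\Sigma_k .
$$
*In particular, the optimal update satisfies $\Sigma_2\preceq\{(1+\delta)^2/(4\delta)\}\,\Sigma_{\rm eff}$.*

All proofs are in the Appendix.

*Remark 1.* Neither $S$ nor $\Sigma_2$ changes when $F$ is modeled parametrically or is known, and the proof of Theorem 1 applies to these smaller models. Hence even maximum likelihood or multiple imputation with a correct covariate model cannot reduce the variance of the optimal update by a factor of more than $(1+\pi_{\min})^2/(4\pi_{\min})$.

The next theorem shows that the constant cannot be improved, even in standard models.

**Theorem 2.** *Assume MCAR with $0<\pi<1$. Let $\theta$ be the coefficient of a scalar $X$, and let $Z$ be auxiliary, so that it does not enter the outcome model. Any intercept or error variance may be known or treated as a nuisance parameter.*

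*(a) In each of the normal linear and logistic models, and for every $k\ge1$, the infimum of $\Sigma_{\rm eff}/\Sigma_k$ over parameter values and laws of $(X,Z)$ equals $e_k(\pi)$. It suffices to consider $Z$ with finite support.*

*(b) In the normal linear, logistic, or Cox model, suppose that $\theta_0=0$ and $Y$ is independent of $(X,Z)$. With $\rho^2=\operatorname{Var}\{\mathrm E(X\mid Z)\}/\operatorname{Var}(X)$,*
$$
\frac{\Sigma_2}{\Sigma_{\rm eff}}=1+\rho^2(1-\rho^2)\frac{(1-\pi)^2}{\pi},\qquad \Sigma_3=\Sigma_{\rm eff}.
$$
*Thus the bound for the optimal update is attained at $\rho^2=1/2$.*

*Remark 2.* The worst case for the optimal update is an ordinary one: testing for no association with a surrogate whose correlation with $X$ is about 0.7. By part (a), an order proportional to $\pi^{-1/2}$ is necessary and sufficient for this sequence to guarantee a fixed efficiency as $\pi\to0$.

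In studies of rare diseases, $\pi_{\min}$ is small, but $\delta$ need not be. Let $\Delta$ be a binary outcome, or the event indicator in a Cox model. In the Cox model, let the censoring time $C$ be independent of the failure time given $(X,Z)$, with an unrestricted conditional law. Put $V=(X,Z)$ in the binary case and $V=(X,Z,C)$ in the Cox case.

**Proposition 1.** *Suppose that $\pi\ge\pi_1$ when $\Delta=1$ and $\pi\ge\pi_0$ when $\Delta=0$, where $0<\pi_0\le\pi_1$. If $\Pr(\Delta=1\mid V)\le r_{\max}$, then*
$$
\frac1\delta\le\frac{1-r_{\max}}{\pi_1}+\frac{r_{\max}}{\pi_0}.
$$

For example, suppose that all cases and 10% of noncases are sampled, and that no subject has a risk above 10%. Then $\delta\ge1/1.9$, and the optimal update is at least 90% efficient.

### 2.3 Update with the Unused Contrast

For estimation, we consider an outcome density $f(y\mid x,z;\theta)$ whose unknown parameters are all included in $\theta$. Then $S=\partial\log f/\partial\theta$ and $\Pi u=u-Qu$. Recursion (1) therefore alternates between integrating out $X$ and integrating out $Y$. A dot denotes differentiation in $\theta$, and $\mathrm dy$ denotes the dominating measure.

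**Condition 3.** The covariate $X$ lies in a compact set $\mathcal X$. For $\theta$ in a closed ball around $\theta_0$, the density $f$ is positive and twice differentiable in $\theta$, and $f$, $S$, and $\dot S$ are continuous in $(x,\theta)$. There are functions $b(y)\ge1$ and $\bar f(y)$, with $\int b^m\bar f\,\mathrm dy<\infty$ for all $m$, such that for all values of the arguments,
$$
f\le\bar f,\qquad |S|+|\dot S|\le b,\qquad f(y\mid x,z;\theta_0)\le b(y)f(y\mid x',z;\theta_0).
$$

With bounded regressors, this holds for the logistic model with constant $b$, and for the normal linear model with $b(y)=c\,e^{c|y|}$ for a large $c$.

The working estimators $\widehat\vartheta_S$ and $\widehat\vartheta_F$ of Zhou and Wong (2025) solve, respectively,
$$
\sum_i\frac{R_i}{\pi_i}\phi^*(Y_i,Z_i;\vartheta,\widehat F)=0
\quad\text{and}\quad
\sum_i\phi^*(Y_i,Z_i;\vartheta,\widehat F)=0,
$$
where $\phi^*=\int Sf\,\mathrm dF/\int f\,\mathrm dF$. Their update uses $\widehat\vartheta_S-\widehat\vartheta_F$ but not $\widehat\theta_S-\widehat\vartheta_S$. Under MCAR, define
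$$
\widehat\vartheta_U=\frac{\widehat\vartheta_F-\pi\widehat\vartheta_S}{1-\pi},\qquad
\Omega=J^{-1}\Big(\frac{J}{1-\pi}+\frac K\pi\Big)J^{-1},
$$
where $J=\operatorname{Var}(\phi_1)$ and $K=\operatorname{Var}(Q\phi_1)$. To first order, $\widehat\vartheta_U$ is the working estimator fitted to the unsampled subjects.

**Theorem 3.** *Assume Conditions 1 and 3 and MCAR with $0<\pi<1$. Suppose that $Z$ has finite support, $\widehat F$ is the empirical conditional distribution in the subsample, $J$ is nonsingular, and $\widehat\vartheta_S$ and $\widehat\vartheta_F$ are consistent roots. Then*
$$
\widetilde\theta=(\pi\mathcal I+\Omega^{-1})^{-1}\big(\pi\mathcal I\,\widehat\theta_S+\Omega^{-1}\widehat\vartheta_U\big)\tag{2}
$$
*satisfies $n^{1/2}(\widetilde\theta-\theta_0)\to_d\mathrm N(0,\Sigma_3)$, and $\Sigma_3^{-1}=\pi\mathcal I+\Omega^{-1}$. The same holds when $\mathcal I$, $J$, and $K$ are replaced by subsample averages evaluated at $(\widehat\theta_S,\widehat F)$.*

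*Remark 3.* Estimator (2) requires no additional model fit. The estimated-likelihood estimator of Pepe and Fleming (1991) is asymptotically the same average with $(1-\pi)J$ in place of $\Omega^{-1}$. Hence (2) is at least as efficient as both that estimator and the optimal update.

### 2.4 Algorithm for a General Order

For general $Z$, $\pi$, and $k$, we use sample splitting in the manner of Schick (1986). Let $\mathbb P_n$ denote the sample mean.

1. Compute $\widehat\theta_S$.
2. Split the cohort into two halves at random. For subject $i$, let $\widehat F_i$ be a distribution on $\mathcal X$ that estimates $F(\cdot\mid Z_i)$, fitted to the other half.
3. Evaluate recursion (1) at $(\widehat\theta_S,\widehat F_i)$ to obtain $\widehat G_{1i},\ldots,\widehat G_{ki}$.
4. Put $\widehat D_l=\mathbb P_n(\widehat G_l\widehat S^{\mathrm T})$ for odd $l$ and $\widehat D_l=0$ for even $l$, where $\widehat S$ is the score at $\widehat\theta_S$. Set $\widehat H_l=\widehat G_l-\widehat D_l\widehat D_1^{-1}\widehat G_1$.
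5. Regress $\widehat D_1^{-1}\widehat G_1$ on $(\widehat H_2,\ldots,\widehat H_k)$ by least squares. With coefficient matrices $\widehat\Gamma_l$, set
$$
\overline\theta_k=\widehat\theta_S-\sum_{l=2}^k\widehat\Gamma_l\,\mathbb P_n\widehat G_l .
$$

Let $\operatorname{dist}$ be a bounded metric for weak convergence of distributions on $\mathcal X$.

**Condition 4.** For some conditional distribution $F^\dagger$, $\mathrm E\operatorname{dist}\{\widehat F_i,F^\dagger(\cdot\mid Z_i)\}\to0$ in each half. The covariance matrix of $(H_2^\dagger,\ldots,H_k^\dagger)$ is nonsingular, where a dagger indicates that (1) is evaluated at $(\theta_0,F^\dagger)$.

Components known to be linear combinations of the others can be deleted beforehand without changing the asymptotic variance.

**Theorem 4.** *Under Conditions 1–4, $n^{1/2}(\overline\theta_k-\theta_0)\to_d\mathrm N(0,\Sigma_k^\dagger)$, where $\Sigma_1\succeq\Sigma_2^\dagger\succeq\cdots\succeq\Sigma_k^\dagger$. The residual covariance matrix in Step 5 is consistent for $\Sigma_k^\dagger$. If $F^\dagger=F_0$, then $\Sigma_k^\dagger=\Sigma_k$.*

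*Remark 4.* No rate of convergence is required. Consider the inverse-probability weighted kernel estimator for $Z\in\mathbb R^p$, set to a fixed distribution where its denominator vanishes. Let the kernel be nonnegative, bounded, compactly supported, and bounded away from zero near the origin, with bandwidth $a_n\to0$ and $na_n^p\to\infty$. Such kernel regression is $L_2$-consistent for every distribution with a square-integrable response (Györfi et al., 2002, Theorem 5.1). Applying this to the responses $Rg(X)/\pi$, for $g=1$ and for $g$ in a countable dense subset of $C(\mathcal X)$, gives the convergence in Condition 4 with $F^\dagger=F_0$.

### 2.5 Comparison under a Common Budget

Likelihood and weighted estimators favor different designs (Tao et al., 2020; Chen and Lumley, 2022). A good design for maximum likelihood may give some subjects no chance of selection, so that Condition 2 fails. We therefore also compare the methods when only the expected sampling fraction $\tau\in(0,1)$ is fixed.

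**Theorem 5.** *Assume Condition 1. Let $\pi'(Y,Z)\in[0,1]$ be any design with $\mathrm E(\pi')\le\tau$, and let $\Sigma'$ be the asymptotic variance of any regular asymptotically linear estimator under $\pi'$. The design*
$$
\pi=\frac{\tau}{1+\sqrt\tau-\pi'}\tag{3}
$$
*satisfies Condition 2 and $\mathrm E(\pi)\le\tau$, and under this design*
$$
\Sigma_2\preceq\frac{(1+\sqrt\tau)^2}{4\tau}\,\Sigma' .
$$
*The constant is sharp for every $\tau$, even if (3) is replaced by the best design for the optimal update with budget $\tau$.*

Rule (3) involves no unknown parameter and serves all components of $\theta$ at once. The ratio of standard errors is at most $(1+\tau^{-1/2})/2$.

## 3 Numerical Studies

The tables in this section contain exact asymptotic values, not simulation results. Table 1 gives the guarantee of Theorem 1.

**Table 1.** Guaranteed efficiency $e_k(\delta)$

| $\delta$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
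|---|---|---|---|---|---|---|
| 0.05 | 0.050 | 0.181 | 0.352 | 0.520 | 0.662 | 0.770 |
| 0.10 | 0.100 | 0.331 | 0.569 | 0.747 | 0.859 | 0.924 |
| 0.20 | 0.200 | 0.556 | 0.800 | 0.918 | 0.968 | 0.988 |
| 0.40 | 0.400 | 0.816 | 0.955 | 0.990 | 0.998 | 0.999 |

Next, consider the first linear model of Zhou and Wong (2025) under MCAR. Here $Y=\theta X+\epsilon$, the error is normal with nuisance variance $\sigma^2=0.25$, and $X\sim\mathrm N(0,1)$ has a jointly normal surrogate $Z$ with correlation $\rho=0.7$. Put $c=\sigma^2/\{\sigma^2+\theta^2(1-\rho^2)\}$. Normal conditioning shows that $\epsilon\,\mathrm E(X\mid Z)$ and $\epsilon\{X-\mathrm E(X\mid Z)\}$ are eigenfunctions of $\Pi P$, with eigenvalues $c$ and $2c(1-c)$. Equation (A.4) then gives Table 2.

**Table 2.** Efficiency relative to the complete-case estimator

| $\pi$ | $\theta$ | Optimal update | Order 3 | Information bound |
|---|---|---|---|---|
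| 0.4 | 0 | 1.42 | 1.74 | 1.74 |
| 0.4 | 0.25 | 1.48 | 1.59 | 1.63 |
| 0.4 | 0.5 | 1.50 | 1.51 | 1.51 |
| 0.1 | 0 | 1.79 | 5.41 | 5.41 |
| 0.1 | 0.25 | 1.93 | 2.51 | 3.05 |
| 0.1 | 0.5 | 1.99 | 2.03 | 2.07 |

At $\pi=0.4$ and $\theta=0.5$, the value 1.50 agrees with their simulated value of 1.485, and almost nothing is lost. For weaker effects and smaller subsamples, the third-order update can be three times as efficient as the optimal update.

Their Cox model results can also be compared with Theorem 1, treating their fixed-size samples as Bernoulli samples. The reported variance ratios to the Zeng–Lin estimator are 1.03 and 1.05 under MCAR, where the bound is 1.225. They are 1.26 and 1.33 under outcome-dependent sampling, where $\pi_{\min}\approx0.24$ gives a bound of 1.60. In their ovarian cancer application, $\pi=278/450$, so no regular estimator can have an asymptotic standard error more than 3% below that of the optimal update.

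## 4 Discussion

The loss from using the optimal update can be bounded before any data are collected. It is small when the effective sampling fraction is at least one half. When that fraction is small, the loss can be substantial, and a few more conditional expectations recover much of it.

The additional efficiency has a cost in robustness. The original estimator and the optimal update estimate the limit of the full-cohort fit even when the outcome model is wrong. Updates of order three or more tolerate a wrong model for $F$ but, like maximum likelihood, rely on the outcome model. Theorem 1 therefore also bounds the efficiency that must be given up for the design-based robustness discussed by Lumley (2017).

Our results for the Cox model are less complete than those for parametric outcome models. Theorems 1 and 5 and Proposition 1 cover it, and the bound in Theorem 1 is attained there for the optimal update. For $k\ge3$, we have not proved sharpness within that model or treated estimation of the baseline hazard. The finite-sample choice of $k$ also remains to be studied.

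## Appendix

Write $\langle u,v\rangle=\mathrm E(uv)$, and let $\mathrm{id}$ be the identity operator.

**Proof of Theorem 1.** On $\mathcal N$, define $\mathcal Au=\Pi\{u+w(u-Pu)\}$. Multiplication by $w$ commutes with $P$, so $\mathcal A$ is self-adjoint and
$$
\langle u,\mathcal Au\rangle=\mathrm E(u^2)+\mathrm E\{w(u-Pu)^2\}=\mathrm E(u^2/\pi)-\mathrm E\{w(Pu)^2\}.
$$
The spectrum of $\mathcal A$ therefore lies in $[1,1/\delta]$. Put $q=1-\delta$ and $\mathcal T=\mathrm{id}-\delta\mathcal A$. The spectrum of $\mathcal T$ lies in $[0,q]$, and for $u\in\mathcal N$,
$$
\mathrm E\{w(Pu)^2\}\le\delta^{-1}\langle u,\mathcal Tu\rangle,\tag{A.1}
$$
with equality under MCAR. Fix a nonzero $a\in\mathbb R^d$, and put
$$
s=a^{\mathrm T}S,\qquad u_*=\mathcal A^{-1}s,\qquad \mathcal L(U)=2\mathrm E(Us)-\mathrm E(U^2).
$$

We first express both variances through $\mathcal L$. A mean-zero function $U(O)$ is orthogonal to the observed-data nuisance scores exactly when $u=\mathrm E(U\mid Y,X,Z)$ belongs to $\mathcal N$. Let $\mathcal U$ be the space of such square-integrable functions. The observed-data efficient score is the projection onto $\mathcal U$ of the score for $\theta$, and the covariance of that score with $U\in\mathcal U$ is $\mathrm E(uS)=\mathrm E(US)$. Hence $a^{\mathrm T}\Sigma_{\rm eff}^{-1}a=\sup_{\mathcal U}\mathcal L$.

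Every $U\in\mathcal U$ has the form $Ru/\pi-(R/\pi-1)h$, where $h(Y,Z)$ is its value when $R=0$. Writing $U=u+(R/\pi-1)(u-h)$ gives $\mathrm E(U^2)=\langle u,\mathcal Au\rangle+\mathrm E\{w(Pu-h)^2\}$. Consequently,
$$
\langle s,u_*\rangle-\mathcal L(U)=\langle u_*-u,\mathcal A(u_*-u)\rangle+\mathrm E\{w(Pu-h)^2\},\tag{A.2}
$$
and $a^{\mathrm T}\Sigma_{\rm eff}^{-1}a=\langle s,u_*\rangle$. This is the bound of Robins et al. (1994).

Let $\mathcal U_k\subset\mathcal U$ be spanned by the components of $G_1,\ldots,G_k$, and let $\xi$ be the residual that defines $\Sigma_k$. The components of $\xi,H_2,\ldots,H_k$ also span $\mathcal U_k$. Each $H_l$ is orthogonal to both $\xi$ and $S$, and $\mathrm E(\xi S^{\mathrm T})$ is the identity matrix. Therefore
$$
\sup_{\mathcal U_k}\mathcal L=\sup_{x\in\mathbb R^d}(2x^{\mathrm T}a-x^{\mathrm T}\Sigma_kx)=a^{\mathrm T}\Sigma_k^{-1}a .
$$
It follows that $\Sigma_{\rm eff}\preceq\Sigma_k$.

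For the other inequality, take polynomials $\alpha$ and $\beta$ of degrees at most $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$, with $\alpha(1)=\beta(1)=1$. Set
$$
u=u_*-\alpha(\mathcal T)u_*,\qquad v=u_*-\beta(\mathcal T)u_*,\qquad h=Pv .
$$
We have $u_*=\delta(\mathrm{id}-\mathcal T)^{-1}s$ and $a^{\mathrm T}\psi_j=(\mathcal A-\mathrm{id})^{j-1}s$. As $\alpha$ and $\beta$ vary, $u$ and $v$ thus range over the spans of the first $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ functions $a^{\mathrm T}\psi_j$, respectively. The corresponding $U$ belongs to $\mathcal U_k$, and all of $\mathcal U_k$ arises in this way when $d=1$.

Let $\nu$ be the spectral measure of $\mathcal T$ at the unit vector $s/\|s\|$. Let $\mu$ be the probability measure on $[0,q]$ proportional to $(1-t)^{-1}\mathrm d\nu(t)$, so that $\int g\,\mathrm d\mu=\langle u_*,\mathcal Ag(\mathcal T)u_*\rangle/\langle s,u_*\rangle$. By (A.1) and (A.2),
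$$
1-\frac{\mathcal L(U)}{\langle s,u_*\rangle}\le\int\Big\{\alpha^2+\frac{t(\alpha-\beta)^2}{1-t}\Big\}\mathrm d\mu=\int\Big\{t\beta^2+\frac{(\alpha-t\beta)^2}{1-t}\Big\}\mathrm d\mu .\tag{A.3}
$$
For even $k$, the first integral is minimized over $\beta$ by $\beta=\alpha$. For odd $k$, the second is minimized over $\alpha$ by $\alpha=t\beta$. In both cases, the minimum over $(\alpha,\beta)$ is
$$
\mathcal R_k(\mu)=\min_{p\in\mathcal P_k}\int p(\sqrt t)^2\,\mathrm d\mu(t),
$$
where $\mathcal P_k$ consists of the polynomials of degree at most $k$ that have the parity of $k$ and satisfy $p(1)=1$. Under MCAR, (A.3) is an equality, so for $d=1$,
$$
\Sigma_{\rm eff}/\Sigma_k=1-\mathcal R_k(\mu),\qquad\text{with }\mathcal T=(1-\pi)\Pi P.\tag{A.4}
$$

If $q=0$, then $p(x)=x^k$ gives $\mathcal R_k(\mu)=0$. Otherwise, take $p(x)=\mathrm T_k(x/\sqrt q)/\mathrm T_k(1/\sqrt q)$, where $\mathrm T_k$ is the Chebyshev polynomial. Since $|\mathrm T_k|\le1$ on $[-1,1]$ and $1/\sqrt q=\cosh(\operatorname{artanh}\sqrt\delta)$,
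$$
\mathcal R_k(\mu)\le\cosh^{-2}(k\operatorname{artanh}\sqrt\delta)=1-e_k(\delta).
$$
Thus $a^{\mathrm T}\Sigma_k^{-1}a\ge e_k(\delta)\,a^{\mathrm T}\Sigma_{\rm eff}^{-1}a$ for every $a$. Inverting the matrices completes the proof. ∎

**Proof of Theorem 2.** (a) We first find an extremal measure, which is derived from the optimal extrapolation design of Hoel and Levine (1964). Let $x_0>\cdots>x_k$ be the points of $[-\sqrt q,\sqrt q]$ with $\mathrm T_k(x_i/\sqrt q)=(-1)^i$. Let $\lambda_i$ be the value at 1 of the $i$th Lagrange basis polynomial for these points. Its sign is $(-1)^i$, so
$$
M=\sum_i|\lambda_i|=\mathrm T_k(1/\sqrt q).
$$
Let $\mu_*$ be the law of $x_i^2$ when $i$ is drawn with probability $|\lambda_i|/M$. For $p\in\mathcal P_k$, the Cauchy–Schwarz inequality gives
$$
1=\Big\{\sum_i\lambda_ip(x_i)\Big\}^2\le M^2\int p(\sqrt t)^2\,\mathrm d\mu_*(t).
$$
Hence $\mathcal R_k(\mu_*)=M^{-2}=1-e_k(\pi)$.

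The last integral is a positive definite quadratic form on the span of $\mathcal P_k$, because a nonzero polynomial of degree at most $k$ cannot vanish at all $x_i$. Therefore $\mathcal R_k$ is continuous at $\mu_*$ under weak convergence. The correspondence between $\nu$ and $\mu$ is a weakly continuous bijection that preserves supports. By (A.4), it suffices to show that $\nu$ can approach any finitely supported probability measure with masses $\omega_j$ at points $q/(1+\gamma_j)$, where $\gamma_j>0$.

Let $Z=(W,\zeta)$, where $\Pr(W=j)=\omega_j$ and $\zeta$ is an independent symmetric sign. Take the true intercept to be zero, and put
$$
\epsilon=Y-\mathrm E(Y\mid X),\qquad u_j=\epsilon\,\zeta\,1(W=j).
$$
In both constructions below, $\operatorname{Var}(\epsilon\mid X,Z)$ is constant and $\mathrm E(X)=0$. Thus $S=\epsilon X$, and the $u_j$ are orthogonal elements of $\mathcal N$ with squared norms proportional to $\omega_j$.

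For the linear model, take $\theta_0=1$, $\epsilon\sim\mathrm N(0,1)$, and $X=N\zeta+\chi$ with $\chi\mid Z\sim\mathrm N(0,\gamma_W)$. Then
$$
Pu_j=\frac{\epsilon+\chi}{1+\gamma_j}\,\zeta\,1(W=j),\qquad \Pi Pu_j=\frac{u_j}{1+\gamma_j}.
$$
Also, $\|S/N-\sum_ju_j\|\to0$ as $N\to\infty$.

For the logistic model, take $\theta_0=N$ and $r=1/(1+e^N)$. Given $Z$, let $X=-\zeta$ with probability $\gamma_Wr$, and let $X=\zeta$ otherwise. Then $\operatorname{Var}(\epsilon\mid X,Z)=r(1-r)$. On $\{W=j\}$, $\operatorname{Var}(Y\mid Z)=r_j(1-r_j)$ with $r_j=r+\gamma_jr(1-2r)$. Because $Y$ is binary,
$$
Pu_j=\frac{r(1-r)}{r_j(1-r_j)}\{Y-\mathrm E(Y\mid Z)\}\,\zeta\,1(W=j),\qquad
\Pi Pu_j=\frac{r(1-r)}{r_j(1-r_j)}\,u_j .
$$
As $N\to\infty$, the eigenvalue tends to $1/(1+\gamma_j)$, and $\|S-\sum_ju_j\|^2/\|S\|^2=4\Pr(X\ne\zeta)\to0$.

The spectral measures at two unit vectors differ on any set by at most twice the distance between the vectors. In both models, $\nu$ therefore has the required limit.

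(b) Let $\epsilon$ be the centered outcome in the linear and logistic models, and the martingale residual in the Cox model. It is a function of $Y$ alone, and $S$ is proportional to $\epsilon(X-\mathrm EX)$.

For every mean-zero $g(X,Z)$, the function $\epsilon g$ belongs to $\mathcal N$. Indeed, it is orthogonal to all functions of $(X,Z)$ and to all functions of $Y$. In the Cox model, it is also orthogonal to the censoring scores, since the failure and censoring martingales are orthogonal.

Since $P(\epsilon g)=\epsilon\,\mathrm E(g\mid Z)$, the measure $\nu$ has mass $\rho^2$ at $q$ and mass $1-\rho^2$ at 0. The optimal update has variance $\langle S,\mathcal AS\rangle/\mathcal I^2$, so
$$
\frac{\Sigma_2}{\Sigma_{\rm eff}}=\frac{\langle S,\mathcal AS\rangle\langle S,\mathcal A^{-1}S\rangle}{\mathcal I^2}=\Big(\rho^2+\frac{1-\rho^2}{\pi}\Big)\{\rho^2+\pi(1-\rho^2)\}.
$$
This is the stated expression. Finally, $p(x)=x(x^2-q)/(1-q)$ gives $\mathcal R_3(\mu)=0$. ∎

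The next two proofs use the following lemma. For fixed $z$, we regard $F$ as a point of the compact metric space of distributions on $\mathcal X$. Let $\mathcal C$ be the class of measurable functions $u(y,x,z;\theta,F)$ for which $u$ and $\dot u$ are continuous in $(x,\theta,F)$ and bounded by a constant times a power of $b(y)$.

**Lemma 1.** *Under Conditions 2 and 3, the components of $\psi_j$, $\phi_j$, and $Q\phi_j$ belong to $\mathcal C$. Let $g$ be a member of $\mathcal C$ or its derivative in $\theta$, and write $g_i(\theta,F)=g(Y_i,X_i,Z_i;\theta,F)$ and $F_i^\dagger=F^\dagger(\cdot\mid Z_i)$. If $\varepsilon_n\to_p0$ and $n^{-1}\sum_i\operatorname{dist}(\widehat F_i,F_i^\dagger)\to_p0$, then*
$$
\frac1n\sum_i\sup_{|\theta-\theta_0|\le\varepsilon_n}\big|g_i(\theta,\widehat F_i)-g_i(\theta_0,F_i^\dagger)\big|^2\to0
$$
*in probability and in mean, where $\theta$ is restricted to the ball in Condition 3.*

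**Proof.** The class $\mathcal C$ contains the components of $S$ and is closed under linear combinations and multiplication by $w$. Evaluated at $(\theta,F)$, the operators are $Pu=\int uf\,\mathrm dF/\int f\,\mathrm dF$ and $Qu=\int uf\,\mathrm dy$. Their derivatives in $\theta$ are
$$
P\dot u+P(uS^{\mathrm T})-(Pu)(PS)^{\mathrm T}\qquad\text{and}\qquad Q\dot u+Q(uS^{\mathrm T}).
$$
Compactness of $\mathcal X$ gives the required continuity for $P$, and dominated convergence gives it for $Q$. The bounds are preserved because $P$ averages over $x$ and $\int b^m\bar f\,\mathrm dy<\infty$. Thus $\mathcal C$ is closed under $P$ and $Q$, which proves the first claim.

Let $\omega_\varepsilon(y,z)$ be the supremum of $|g(y,x,z;\theta,F)-g(y,x,z;\theta_0,F')|$ over $x$, $|\theta-\theta_0|\le\varepsilon$, and $\operatorname{dist}(F,F')\le\varepsilon$. By uniform continuity and dominated convergence, $\mathrm E(\omega_\varepsilon^2)\to0$ as $\varepsilon\to0$. When $\varepsilon_n\le\varepsilon$, the average in the lemma is at most
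$$
\mathbb P_n\omega_\varepsilon^2+c\,(\mathbb P_nb^{m})^{1/2}\Big[\frac1n\sum_i1\{\operatorname{dist}(\widehat F_i,F_i^\dagger)>\varepsilon\}\Big]^{1/2}
$$
for some constants $c$ and $m$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves convergence in probability. The averages are bounded in $L_2$, so they also converge in mean. ∎

**Proof of Theorem 3.** Write $\phi=\phi_1$. We first show that, for $\kappa=1$ or $\kappa=R/\pi$,
$$
\mathbb P_n\big[\kappa\{\phi^*(\theta_0,\widehat F)-\phi\}\big]=-\mathbb P_n\Big(\frac R\pi Q\phi\Big)+o_p(n^{-1/2}).\tag{A.5}
$$
An expansion of this type appears in Pepe and Fleming (1991). At the true parameters, let $r=f(y\mid x,z)/f(y\mid z)$, which lies in $[1/b,b]$. Put $h=(S-\phi)r$ and
$$
A_n(y,z)=\int h\,\mathrm d\widehat F(x\mid z),\qquad B_n(y,z)=\int (r-1)\,\mathrm d\widehat F(x\mid z).
$$
Then $\phi^*(\theta_0,\widehat F)-\phi=A_n/(1+B_n)$, which differs from $A_n$ by at most $b|A_n||B_n|$.

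Condition on all $(R_i,Z_i)$, and let $n_z$ be the number of sampled subjects with $Z=z$. With probability tending to one, every $n_z$ exceeds a fixed multiple of $n$. Given also $(Y_i,X_i)$, both $A_n(Y_i,Z_i)$ and $B_n(Y_i,Z_i)$ are averages of $n_{Z_i}$ independent terms bounded by $2b(Y_i)^2$. All but at most one of these terms have mean zero. Hence $\mathbb P_n(b|A_n||B_n|)=O_p(n^{-1})$.

Next, $\int h\,f(y\mid z)\,\mathrm dy=-Q\phi$. The function $h_0=h+Q\phi$ therefore integrates to zero against $f(y\mid z)\,\mathrm dy$. It also integrates to zero against $\mathrm dF_0(x\mid z)$, because $h$ does and $\mathrm E(\phi\mid Z)=0$. Consider the sum of $\kappa_ih_0(Y_i,X_j,z)$ over all subjects $i$ and all sampled subjects $j$ in stratum $z$. Two off-diagonal terms are uncorrelated unless they involve the same pair of subjects, and there are at most $n$ diagonal terms. The sum is thus $O_p(n)$, and
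$$
\mathbb P_n(\kappa A_n)=-\sum_z\frac{\sum_i\kappa_i1(Z_i=z)}{n_z}\,\mathbb P_n\{R\,1(Z=z)\,Q\phi\}+O_p(n^{-1}).
$$
Each ratio converges to $1/\pi$, and each sample mean on the right is $O_p(n^{-1/2})$. This proves (A.5).

Since $\phi^*$ is the score of the density of $Y$ given $Z$, we have $\mathrm E(\dot\phi^*)=-J$. By Taylor expansion, Lemma 1, and (A.5), the influence functions of $\widehat\vartheta_F$, $\widehat\vartheta_S$, and $\widehat\vartheta_U$ are
$$
J^{-1}\Big(\phi-\frac R\pi Q\phi\Big),\qquad J^{-1}\frac R\pi\Pi\phi,\qquad J^{-1}\Big(\frac{1-R}{1-\pi}\phi-\frac R\pi Q\phi\Big).
$$
Under MCAR, $\psi_2=w(S-\Pi\phi)$ and $\mathrm E(\psi_2S^{\mathrm T})=w(\mathcal I-J)$, so
$$
H_3=w\,\frac R\pi\,(J\mathcal I^{-1}S-\Pi\phi).
$$
Thus $\widehat\vartheta_S-\widehat\vartheta_F$ and $\widehat\theta_S-\widehat\vartheta_S$ have influence functions $J^{-1}H_2$ and $(wJ)^{-1}H_3$. The joint update with both contrasts therefore has variance $\Sigma_3$.

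The influence function of $\widehat\vartheta_U$ has variance $\Omega$ and is orthogonal to $Ru$ for every $u\in\mathcal N$. Hence $\widehat\vartheta_U$ is asymptotically uncorrelated with both $\widehat\theta_S$ and $\widehat\vartheta_S$. Also, $\mathrm E(H_3G_1^{\mathrm T})=0$. It follows that the inverse-variance average (2) is asymptotically uncorrelated with $\widehat\theta_S-\widehat\vartheta_S$ and with $\widehat\theta_S-\widehat\vartheta_U$. These span the two contrasts, so (2) is the joint update, and its variance is $(\pi\mathcal I+\Omega^{-1})^{-1}$. Lemma 1 gives consistency of the estimated weights. ∎

**Proof of Theorem 4.** For every fixed conditional distribution $F$, $G_l(\theta_0,F)$ has mean zero. For even $l$, this follows from $\mathrm E(R\mid Y,Z)=\pi$. For odd $l$, it follows from the identity
$$
\int\psi_j(y,x,z;\theta,F)f(y\mid x,z;\theta)\,\mathrm dy=0,\tag{A.6}
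$$
which holds by construction for all $(\theta,F)$.

Within each half, the differences $G_{li}(\theta_0,\widehat F_i)-G_{li}^\dagger$ are thus independent and mean zero given the other half. By Lemma 1, their average second moment tends to zero. Their sum is therefore $o_p(n^{1/2})$.

Differentiating (A.6) gives $\mathrm E(\dot G_l^\dagger)=-\mathrm E(G_l^\dagger S^{\mathrm T})$ for odd $l$. For even $l$, both sides vanish. By Taylor expansion, Lemma 1, and Condition 1,
$$
\mathbb P_n\widehat G_l=\mathbb P_nG_l^\dagger-\mathrm E(G_l^\dagger S^{\mathrm T})(\widehat\theta_S-\theta_0)+o_p(n^{-1/2})=\mathbb P_nH_l^\dagger+o_p(n^{-1/2}).
$$
Lemma 1 also gives convergence of all sample second moments in Steps 4 and 5. By Condition 4, the regression coefficients and the residual covariance converge to their population values.

Hence $\overline\theta_k$ is asymptotically linear, and its influence function is the residual of $\mathcal I^{-1}G_1$ on $H_2^\dagger,\ldots,H_k^\dagger$. The variance of this residual is nonincreasing in $k$ and equals $\Sigma_k$ when $F^\dagger=F_0$. ∎

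**Proof of Theorem 5.** Design (3) takes values in $[\tau/(1+\sqrt\tau),\sqrt\tau]$. It is an increasing convex function of $\pi'$, so
$$
\mathrm E(\pi)\le(1-\tau)\frac{\tau}{1+\sqrt\tau}+\tau\sqrt\tau=\tau .
$$

Fix $a\ne0$, scaled so that $g=a^{\mathrm T}\mathcal I^{-1}S$ has variance 1. Put $c=\mathrm E\{(Pg)^2\}$ and $v=\operatorname{Var}(g\mid Y,Z)$, so that $c+\mathrm E(v)=1$. Under design $\pi$,
$$
a^{\mathrm T}\Sigma_2a=\langle g,\mathcal Ag\rangle=c+\mathrm E(v/\pi).
$$
Under $\pi'$, the influence function $U$ of a regular estimator of $a^{\mathrm T}\theta$ satisfies $\mathrm E(US)=a$, and hence $\mathrm E(Ug)=1$. The conditional expectation $\mathrm E(g\mid O)=Rg+(1-R)Pg$ has second moment $B=c+\mathrm E(\pi'v)$. The Cauchy–Schwarz inequality gives $a^{\mathrm T}\Sigma'a\ge1/B$.

By (3), $\tau/\pi+\pi'=1+\sqrt\tau$. Therefore
$$
2(\tau B\,a^{\mathrm T}\Sigma_2a)^{1/2}\le\tau\,a^{\mathrm T}\Sigma_2a+B=(1+\tau)c+(1+\sqrt\tau)(1-c)\le1+\sqrt\tau .
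$$
Squaring proves the bound.

For sharpness, take the logistic model with true slope and intercept zero. Let $Z$ be Bernoulli with mean $\tau$. Given $Z$, let $X$ be symmetric, with $|X|=1$ if $Z=1$ and $|X|=\sqrt\tau/(1+\sqrt\tau)$ if $Z=0$. Then
$$
PS=0,\qquad \mathrm E|X|=\sqrt\tau,\qquad \mathrm E(X^2)=\frac{2\tau}{1+\sqrt\tau}.
$$
Under $\pi'=Z$, complete-case maximum likelihood has $\Sigma'=4/\tau$. For any design with $\mathrm E(\pi)\le\tau$, the Cauchy–Schwarz inequality gives $\mathrm E(X^2/\pi)\ge(\mathrm E|X|)^2/\tau=1$. Hence
$$
\Sigma_2=\frac{4\,\mathrm E(X^2/\pi)}{\{\mathrm E(X^2)\}^2}\ge\frac{(1+\sqrt\tau)^2}{\tau^2}=\frac{(1+\sqrt\tau)^2}{4\tau}\,\Sigma'. \qquad ∎
$$

**Proof of Proposition 1.** Every $u\in\mathcal N$ satisfies $\mathrm E(u\mid V)=0$. In the binary case, this holds because the law of $(X,Z)$ is unrestricted. In the Cox model, $u$ is the integral of a function of $(t,X,Z)$ with respect to the failure martingale (Tsiatis, 2006, Chapter 5), which remains a martingale given $V$.

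In both cases, $u$ is determined by $V$ on $\{\Delta=0\}$. Put $r=\Pr(\Delta=1\mid V)$, $b_0=\mathrm E\{(1-\Delta)u^2\mid V\}$, and $b_1=\mathrm E(\Delta u^2\mid V)$. Then
$$
(1-r)b_0=\big[\mathrm E\{(1-\Delta)u\mid V\}\big]^2=\{\mathrm E(\Delta u\mid V)\}^2\le rb_1 ,
$$
so $b_0\le r_{\max}(b_0+b_1)$. Since $\pi_0\le\pi_1$,
$$
\mathrm E(u^2/\pi\mid V)\le\frac{b_0}{\pi_0}+\frac{b_1}{\pi_1}\le\Big(\frac{r_{\max}}{\pi_0}+\frac{1-r_{\max}}{\pi_1}\Big)\mathrm E(u^2\mid V).
$$
Taking expectations completes the proof. ∎

## References

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika*, 62, 121–128.

Breslow, N., McNeney, B., and Wellner, J. A. (2003). Large sample theory for semiparametric regression models with two-phase, outcome dependent sampling. *Ann. Statist.*, 31, 1110–1139.

Chatterjee, N., Chen, Y.-H., Maas, P., and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *J. Amer. Statist. Assoc.*, 111, 107–117.

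Che, M., Han, P., and Lawless, J. F. (2023). Improving estimation efficiency for two-phase, outcome-dependent sampling studies. *Electron. J. Stat.*, 17. arXiv:2212.09817.

Chen, T. and Lumley, T. (2022). Optimal sampling for design-based estimators of regression models. *Stat. Med.*, 41. arXiv:2106.08530.

Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. *J. R. Stat. Soc. B*, 62, 449–460.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33, 181–193.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hoel, P. G. and Levine, A. (1964). Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.*, 35, 1553–1560.

Lumley, T. (2017). Robustness of semiparametric efficiency in nearly-true models for two-phase samples. arXiv:1707.05924.

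Nan, B., Emond, M. J., and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. *Ann. Statist.*, 32, 723–753.

Pepe, M. S. and Fleming, T. R. (1991). A nonparametric method for dealing with mismeasured covariate data. *J. Amer. Statist. Assoc.*, 86, 108–113.

Qu, A. and Lindsay, B. G. (2003). Building adaptive estimating equations when inverse of covariance estimation is difficult. *J. R. Stat. Soc. B*, 65, 127–142.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*, 89, 846–866.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.*, 14, 1139–1151.

Tao, R., Zeng, D., and Lin, D. Y. (2017). Efficient semiparametric inference under two-phase sampling, with applications to genetic association studies. *J. Amer. Statist. Assoc.*, 112, 1468–1476.

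Tao, R., Zeng, D., and Lin, D. Y. (2020). Optimal designs of two-phase studies. *J. Amer. Statist. Assoc.*, 115, 1946–1959.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.

Zeng, D. and Lin, D. Y. (2014). Efficient estimation of semiparametric transformation models for two-phase cohort studies. *J. Amer. Statist. Assoc.*, 109, 371–383.

Zhou, Q. and Wong, K. Y. (2025). An optimal two-step estimation approach for two-phase studies. arXiv:2510.11587.
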